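# The Best Flattening Order: A Sharp Logarithmic Law for Spectral Gradient Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral gradient filtering reduces client drift in federated learning by flattening a layer's gradient and deleting the lowest fraction $r$ of its Fourier coefficients. The result depends on the flattening order, and only a few orders have been compared. In this work, we determine what the best of all $d!$ orders achieves. For Gaussian drift of rank $q>2/(1-r)$ in a layer with $d$ parameters, the largest removable share $\kappa^*$ satisfies $\frac q2D(r\|\kappa^*)=(1+o(1))\log d$, where $D$ is binary relative entropy. Almost all drift can therefore be removed exactly when $q=o(\log d)$. For fixed rank, the retained share is $\Theta(d^{-2/((1-r)q)})$. This is polynomially smaller than the rate $d^{-2/q}$ of travelling salesman orderings, which no finite-window filter can beat under any order. The proof rearranges independent Gaussian vectors into a close copy of a nearly band-limited process.

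## I. Introduction

Federated learning (FL) trains one model on data held by many clients [1]. When their data differ, so do their gradients, and local training drifts away from the common objective.

Most remedies correct the local updates, for example with control variates [2]. SpecGradFilter, proposed by Yuan et al. [3], instead reads each flattened gradient as a signal and removes its low frequencies, where much of the measured disagreement lies. A weight tensor has no canonical flattening, however, and the choice matters. In their CIFAR-10 ablation, three axis orders reach 76–78% accuracy, while four others and a random order reach 56–57%.

In this work, we treat the order itself as the variable. We ask how much low-frequency concentration can be produced by ordering alone, starting from drift with no structure. The answer measures both the value of optimizing a layout and the concentration that can be attributed to having chosen one. Our contributions are as follows:

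- We determine the best layout's performance on Gaussian drift, with matching upper and lower bounds for every rank $2/(1-r)<q\le d$.
- We show that optimal layouts beat every smooth layout guarantee by a power of $d$ at fixed rank. This separates the FFT mask from its spatial approximations.
- We show that $\log d$ is also the worst-case threshold for drift without heavy coordinates, and that choosing among axis orders cannot create a spectral bias.

## II. Related Work

### A. Frequency-Domain Filtering under Data Heterogeneity

The analysis in [3] takes the retained heterogeneity as a parameter and gives layout smoothness as a sufficient condition for reducing it. FedFFT [4] filters sharpness-aware perturbations and measures the disagreement removed under several orders. Outside FL, Martinez et al. [5] search over weight permutations to aid compression. Sabanayagam et al. [6] reorder graph nodes by local search and bound low-frequency energy through a roughness measure. None of these works determines the optimum over orders.

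### B. From Short Tours to Prescribed Spectra

The strongest earlier guarantee known to us comes from short tours. Any $d$ points in $[0,1]^q$, $q\ge2$, have a tour with mean squared step $O_q(d^{-2/q})$ [7], and this bounds their high-frequency energy. Wang [8] used such tours to order frames for sigma-delta quantization. Permuting data to imitate a spectrum is a standard heuristic for surrogate time series [9]. In contrast, we obtain the optimal rate, which has a better exponent than the tour bound.

Our argument uses several known ideas. Comparing information with the entropy of an ordering is familiar from unordered source coding [10] and database alignment [11]. Relative entropy of shuffled product laws is studied in [12]. Our selection rule is a without-replacement form of the likelihood encoder [13]. The transport step uses the Otto–Villani semigroup estimate [14], and the log-spectrum trade-off is that of noise shaping [15].

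## III. Understanding Flattening Orders via Counting

### A. Preliminaries

Fix $r\in(0,1)$. As in [3], let $P$ be the orthogonal projector on $\mathbb R^d$ that deletes the discrete Fourier frequencies $|m|<b$, where $b=\lfloor r(\lfloor d/2\rfloor+1)\rfloor$. A *layout* is a $d\times d$ permutation matrix $\Pi$.

Store the drift in a matrix $X\in\mathbb R^{d\times q}$, with one row per parameter. The share removed under $\Pi$, and its optimum, are
$$\kappa(\Pi)=1-\frac{\|P\Pi X\|_F^2}{\|X\|_F^2},\qquad \kappa^*=\max_\Pi\kappa(\Pi).$$
Unless stated otherwise, $X$ has independent standard Gaussian entries. For example, suppose that $K$ equally weighted clients have gradients $g+\xi_k$ with independent standard Gaussian $\xi_k$. Rotating the client index gives this model with $q=K-1$, and $\kappa(\Pi)$ is the quantity $\kappa_l$ of [3].

A layout must serve throughout training, so we also consider the share guaranteed on the whole column space of $X$:
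$$\kappa^*_{\rm sub}=\max_\Pi\ \min_{0\ne v\in\operatorname{span}X}\Big(1-\frac{\|P\Pi v\|^2}{\|v\|^2}\Big)\le\kappa^*.$$
A fixed layout removes a share close to $r$. Our question is: *how far above $r$ can the best layout go?*

Logarithms are natural. Constants $c,C>0$ depend only on $r$, and $d$ is large in terms of $r$. We write
$$D(r\|\kappa)=r\log\frac r\kappa+(1-r)\log\frac{1-r}{1-\kappa},\qquad \beta=\frac2{(1-r)q},\qquad Q=\min\{q,\log d\}.$$

### B. Our Observation: A Layout Carries $\log d$ Nats per Parameter

**Lemma III.1.** *For any fixed family $\mathcal L$ of layouts and any $\kappa\in(r,1)$,*
$$\Pr\Big[\max_{\Pi\in\mathcal L}\kappa(\Pi)\ge\kappa\Big]\le|\mathcal L|\exp\Big(-\frac{dq}2D(r\|\kappa)+\frac q2\log\frac{\kappa(1-r)}{r(1-\kappa)}\Big).$$

A share $\kappa$ thus costs about $\frac q2D(r\|\kappa)$ nats per parameter, while all layouts together supply about $\log d$. The main task is to show that this supply can be used in full, although every row must be used exactly once.

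## IV. Methodology

### A. A Nearly Band-Limited Reference Process

Integrals in $\theta$ are taken over $[-\pi,\pi]$ against $d\theta/2\pi$. Set $u=r-1/\log d$ and $L=\lceil\log^4d\rceil$. Let $k_L(\theta)\propto\cos^{2L}(\theta/2)$ have integral one. For a noise level $a\in(0,1)$, define
$$\psi=k_L*\big(u^{-1}\mathbf 1_{|\theta|\le\pi u}\big),\qquad f_a=a+(1-a)\psi .$$
Let $(Y_t)_{t\in\mathbb Z}$ be the $\mathbb R^q$-valued process whose coordinates are independent centered stationary Gaussian sequences with spectral density $f_a$. Each $Y_t$ is standard Gaussian, but the process has only a share of about $(1-r)a$ of its energy in the retained band. Its information per step is at most
$$I(a)=\tfrac q2J_u(a),\qquad\text{where }J_p(a)=D\big(p\,\|\,1-(1-p)a\big).$$

### B. The Sequential Selection View

Let $Y$ be the matrix with rows $Y_1,\dots,Y_d$, and let $\bar\nu_a$ be its law after a uniformly random shuffle of the rows. Write $\gamma$ for the law of $X$. If $\bar\nu_a$ is close to $\gamma$, then some reordering of $X$ is close to $Y$.

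Let $\ell_t(y)$ be the conditional density of $Y_t$ at $y$ given $(Y_s)_{s<t}$, divided by the standard Gaussian density. We compare the two laws by placing the rows of $X$ one at a time, choosing each unused row with probability proportional to $\ell_t$.

**Lemma IV.1.** *Let $R(a)=\mathrm{KL}(\bar\nu_a\|\gamma)$. For every $\lambda\in(0,1)$,*
$$R(a)\le\frac{d^{1-\lambda}}{\lambda(1-\lambda)}\sum_{j=0}^L\mathbb E\,\ell_0(Y_j)^\lambda+L(1+\log d).$$

Converting this bound directly into a distance gives an error much larger than the noise level when $a$ is small. We therefore apply it at every dyadic noise level and add the resulting displacements. Below, $W_2$ is the quadratic Wasserstein distance for the Frobenius norm.

**Proposition IV.2.** *Let $2/(1-r)<q\le d$, and define $a_0$ by $I(a_0)=\log d-11\sqrt Q\log Q$. Then*
$$W_2(\bar\nu_{a_0},\gamma)\le C\sqrt{a_0d}\,/\,Q .$$

### C. Theoretical Analysis

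We now state the main result. Complete proofs are in the supplementary material below.

**Theorem IV.3 (Optimal layout).** *Let $2/(1-r)<q\le d$. With probability at least $1-\exp(-d^c)$, we have $\kappa^*>r$ and*
$$\boxed{\ \log d-C\sqrt Q\log Q\ \le\ \frac q2\,D(r\|\kappa^*)\ \le\ \log d.\ }$$
*If $q\le\log^2d$, the same holds for $\kappa^*_{\rm sub}$.*

**Corollary IV.4 (Rank regimes).** *With probability tending to one, the following hold.*

| Drift rank | Best layout |
|---|---|
| $q>2/(1-r)$ fixed | $1-\kappa^*=\Theta(d^{-\beta})$ |
| $q\to\infty$, $q=o(\log d)$ | $1-\kappa^*\sim(1-r)\,r^{r/(1-r)}\,d^{-\beta}$ |
| $q\sim t\log d$, $t>0$ fixed | $\kappa^*$ tends to the root of $D(r\Vert\kappa)=2/t$ in $(r,1)$ |
| $\log d\ll q\le d$ | $\kappa^*-r\sim2\sqrt{r(1-r)\log d\,/\,q}$ |

*Discussion.* An unrestricted projector deleting $rd$ dimensions could remove all drift of rank up to about $rd$. A Fourier mask, even under its best layout, removes nearly all generic drift only up to rank $o(\log d)$.

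The subspace statement connects to the convergence theorem of [3]. Suppose the differences $\nabla F_k(w)-\nabla F(w)$ in a layer lie in $\operatorname{span}X$ for all $w$, with weighted heterogeneity at most $\delta^2$. One layout then reduces that layer's heterogeneity budget to $(1-\kappa^*_{\rm sub})\delta^2$, for all $w$ and all client weights.

## V. Consequences for Filter Design

**Can Spatial Detrending Match the FFT Mask?** Yuan et al. also propose subtracting a local average or a local Gaussian smoothing. With a fixed window, such filters have a worse exponent.

**Proposition V.1.** *Fix $q$ and a nonzero convolution $\Phi$ with a finite window and any boundary rule. With probability tending to one, every layout satisfies*
$$\|\Phi\Pi X\|_F^2\ge c_\Phi\,d^{-2/q}\|X\|_F^2.$$

Taking $\Phi$ to be the first difference shows that no bound based on squared steps between neighboring rows can reach $d^{-\beta}$. In the layouts behind Theorem IV.3, consecutive rows are typically far apart. Each row is instead close to a linear prediction from the preceding rows.

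**What if the Drift Is Not Gaussian?** The threshold persists. The positive half of the next statement is the classical covering argument, and the negative half follows from the upper bound in Theorem IV.3.

**Proposition V.2.** *Fix $B\ge1$ and let $q\le d$. Every nonzero $X\in\mathbb R^{d\times q}$ whose rows have squared norm at most $B^2\|X\|_F^2/d$ satisfies $1-\kappa^*\le CB^2d^{-2/(q+2)}$. The infimum of $\kappa^*$ over these matrices tends to one if and only if $q=o(\log d)$.*

**Could the Measured Bias Be a Selection Effect?** By Lemma III.1, a family with $\log|\mathcal L|=o(dq)$ removes at most a share $r+o(1)$ of Gaussian drift. This covers the 24 axis orders of a convolution, even combined with all relabelings of the channels of a wide layer. The bias reported in [3] therefore cannot be explained by selecting an axis order for unstructured drift.

For a finite example, take $d=64\cdot64\cdot9$, $r=0.1$ and 100 clients. The lemma shows that, with overwhelming probability, none of the $d!$ layouts removes 39% of Gaussian drift.

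## VI. Conclusion

We have determined how much unstructured drift a flattening order can move into the low frequencies. The law is $\frac q2D(r\|\kappa^*)\sim\log d$, and at fixed rank it improves on the travelling salesman exponent by the factor $1/(1-r)$.

The result has two main limitations. First, it proves that a good layout exists and does not give an efficient way to find one. Second, it concerns drift alone, so retention of the global gradient remains a separate hypothesis. Future work includes efficient constructions, the ranks $q\le2/(1-r)$, and the leading constant at fixed rank.

## Supplementary Material

### S1. Standard Tools

**(F1) Prediction [16].** A centered stationary Gaussian sequence with continuous positive spectral density $f$ has conditional variance $\exp\int\log f$ given its entire past.

**(F2) Transport [14], [17].** Let $\mu$ be a finite mixture of nondegenerate Gaussians. Let $\mu_t$ be the law of $e^{-t}Z+\sqrt{1-e^{-2t}}\,G$, with $Z\sim\mu$ and $G\sim\gamma$ independent. Then
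$$W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma),\qquad W_2(\mu,\mu_t)^2\le t\,\mathrm{KL}(\mu\|\gamma).$$
The first bound is Talagrand's inequality. The second follows by Cauchy–Schwarz from $W_2(\mu,\mu_t)\le\int_0^t\sqrt{\mathcal I_s}\,ds$, where $\mathcal I_s=-\frac d{ds}\mathrm{KL}(\mu_s\|\gamma)$ is the relative Fisher information.

**(F3) Gaussian matrices [18].** A 1-Lipschitz function of $X$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$. For a fixed matrix $A$, we have $\mathbb E\|AX\|_{\rm op}\le\|A\|_F+\sqrt q\,\|A\|_{\rm op}$. The least singular value satisfies $\mathbb E\,s_{\min}(X)\ge\sqrt d-\sqrt q$.

### S2. Proof of Lemma III.1

The kernel of $P$ has dimension $n_0=2b-1\in[rd-3,\,rd+1]$. For fixed $\Pi$, the removed energy $V$ and the retained energy $U$ are independent chi-square variables with $qn_0$ and $q(d-n_0)$ degrees of freedom. The event $\kappa(\Pi)\ge\kappa$ is $V/\kappa-U/(1-\kappa)\ge0$. Its probability is at most
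$$\mathbb E\exp\Big[\frac{\kappa-r}2\Big(\frac V\kappa-\frac U{1-\kappa}\Big)\Big]=\Big(\frac\kappa r\Big)^{qn_0/2}\Big(\frac{1-\kappa}{1-r}\Big)^{q(d-n_0)/2}.$$
Use $n_0\le rd+1$ and take a union bound. ∎

### S3. Properties of the Reference Process

Differentiation gives
$$J_p(a)=\int_a^1\omega_p(x)\,\frac{dx}x,\qquad \omega_p(x)=\frac{(1-p)(1-x)}{1-(1-p)x}.\tag{1}$$
The function $\omega_p$ is decreasing, and $(1-p)(1-x)\le\omega_p(x)\le\min\{1,(1-x)/p\}$. Also $\omega_u\le(1+C/\log d)\,\omega_r$. Hence
$$(1-r)\max\Big\{\log\frac1a-1,\ \frac{(1-a)^2}2\Big\}\le J_u(a)\le\Big(1+\frac C{\log d}\Big)J_r(a).\tag{2}$$

*Correlations.* The kernel $k_L$ is a trigonometric polynomial of degree $L$. For $j\ne0$, the autocovariance of each coordinate is
$$c_j=(1-a)\,\hat k_L(j)\,\frac{\sin\pi uj}{\pi uj}.$$
It vanishes for $|j|>L$, so parts of the process more than $L$ steps apart are independent. Since $u\ge r/2$, we also have $|c_j|\le1-c$ for all $j\neq0$.

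*Prediction.* Given the past, $Y_t$ has law $N(\hat Y_t,\sigma^2\mathrm{Id}_q)$, where $\hat Y_t$ is linear in the past. The density $f_a$ is the convolution of $k_L$ with $f^0=a+(1-a)u^{-1}\mathbf 1_{|\theta|\le\pi u}$. By (F1) and Jensen's inequality,
$$\log\sigma^2=\int\log f_a\ge\int\log f^0=-J_u(a).\tag{3}$$

*Retained energy.* We have $\int\cos^{2L}(\theta/2)=\binom{2L}L4^{-L}\ge1/(2L+1)$, so $k_L(\theta)\le(2L+1)e^{-L\theta^2/4}$. Each retained frequency satisfies $|\theta|\ge\pi r-2\pi/d$ and is therefore at distance at least $2/\log d$ from $[-\pi u,\pi u]$. Thus $\psi\le1/d$ at these frequencies.

Let $T_a$ be the covariance matrix of a column of $Y$. It differs from the circulant with eigenvalues $f_a(2\pi m/d)$ in at most $L(L+1)$ entries, each of size at most one. The entries of $P$ also have size at most one, and $f_a\le1/u$. Therefore
$$\operatorname{tr}(PT_a)\le(1-r)ad+CL^2,\qquad\|T_a\|_{\rm op}\le2/r.\tag{4}$$

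### S4. Proof of Lemma IV.1

Draw a past $(Y_s)_{s\le0}$ from the reference process, independently of $X$. For $t=1,\dots,d$, choose an unused row of $X$ with probability proportional to $\ell_t$, computed from this past and the rows already chosen.

Let $g$ be the standard Gaussian density on $\mathbb R^q$. Given the past, the output has density
$$d!\,\prod_{t=1}^dg(y_t)\,\frac{\ell_t(y_t)}{\sum_{s=t}^d\ell_t(y_s)},$$
while $Y$ has density $\prod_tg(y_t)\ell_t(y_t)$. Shuffling the rows and forgetting the past maps these laws to $\gamma$ and $\bar\nu_a$, respectively. With $n_t=d-t+1$, data processing gives
$$R(a)\le\sum_{t=1}^d\mathbb E\log\Big(\frac1{n_t}\sum_{s=t}^d\ell_t(Y_s)\Big),$$
where the expectation is under the reference process.

Fix $t$. Let $A_t$ be the sum of the terms with $s\le t+L$, and $B_t$ the sum of those with $t+L<s\le t+2L$. Let $\mathcal G$ be generated by $(Y_s)_{s\le t+L}$.

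In each term of $B_t$, the vector $Y_s$ is independent of $\ell_t$, so $\mathbb EB_t\le L$. In each later term, $Y_s$ is independent of $\mathcal G$, so that term has conditional mean one. Conditional Jensen bounds the $t$-th summand by
$$\mathbb E\log\Big(1+\frac{A_t+\mathbb E[B_t\mid\mathcal G]}{n_t}\Big)\le\mathbb E\log\Big(1+\frac{A_t}{n_t}\Big)+\frac L{n_t}.$$
Now use $\log(1+x)\le x^\lambda/\lambda$, subadditivity of $x^\lambda$, and stationarity. Summing with $\sum_{n\le d}n^{-\lambda}\le d^{1-\lambda}/(1-\lambda)$ proves the lemma. ∎

### S5. Proof of Proposition IV.2

Let $\beta_0<1$ be the value of $\beta$ at the least integer $q>2/(1-r)$. Set
$$\lambda=\sqrt{\frac2{(1-r)Q}},\qquad\text{so that}\quad\sqrt\beta\le\lambda\le\sqrt{\beta_0}\quad\text{and}\quad\lambda\ge Q^{-1/2}.$$
By (2),
$$a_0\ge e^{-1}d^{-\beta}\ge e^{-1}d^{-\beta_0}.\tag{5}$$

**Step 1: Likelihood moments.** Let $a\ge a_0$, so that $I(a)\le\log d$. Put $M_j=\mathbb E\,\ell_0(Y_j)^\lambda$. We claim that
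$$M_j\le Ce^{\lambda I(a)}\quad(j\ge0),\qquad M_j\le e^{C\lambda q}\quad(j\ge1).\tag{6}$$

Work in one coordinate, and write $y=Y_j$ and $z=(Y_j-\hat Y_0)/\sigma$. This coordinate contributes the factor $\sigma^{-1}e^{(y^2-z^2)/2}$ to $\ell_0(Y_j)$. Let $v=\operatorname{Var}z$, and let $\Gamma$ be the determinant of the covariance matrix of $(y,z)$. A Gaussian integral gives
$$M_j=\sigma^{-\lambda q}\Delta^{-q/2},\qquad\Delta=1+\lambda(v-1)-\lambda^2\Gamma.$$

Since $\hat Y_0$ depends only on times before $j$, we have $v\ge1$. Since $\operatorname{Var}y=1$, we have $\Gamma\le v$. Moreover $\sigma^2\Gamma=\det\operatorname{Cov}(y,\hat Y_0)\le1-\sigma^2$. Consequently
$$\Delta\ge(1-\lambda)(1+\lambda v)\ge1-\lambda^2,\qquad\Delta\ge1-\lambda^2(\sigma^{-2}-1).$$

Thus $\Delta\ge1-\lambda^2\zeta$, where $\zeta=\min\{1,\sigma^{-2}-1\}$. By (3) and $\min\{1,e^x-1\}\le2x$, we have $q\zeta\le4Q$. Hence $\lambda^2q\zeta\le C$. As $\lambda^2\zeta\le\beta_0$, this gives $\Delta^{-q/2}\le C$, and (3) yields the first claim.

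For $j\ge1$,
$$\sigma^2(1+v)=\operatorname{Var}(Y_0-\hat Y_0)+\operatorname{Var}(Y_j-\hat Y_0)\ge\tfrac12\operatorname{Var}(Y_j-Y_0)=1-c_j\ge c.$$
Using $1+\lambda v\ge(1+v)^\lambda$, we obtain $M_j\le(1-\lambda)^{-q/2}c^{-\lambda q/2}$. This is the second claim.

**Step 2: Entropy at dyadic noise levels.** Let $a_i=2^ia_0$, and let $N\ge0$ be the first index with $a_N>1/4$. For $1\le i\le N$ we have $a_i\le1/2$, so (1) gives
$$\lambda\big(I(a_0)-I(a_i)\big)\ge\frac\lambda\beta\Big(i\log2-\frac12\Big)\ge\beta_0^{-1/2}\Big(i\log2-\frac12\Big).$$
The definition of $a_0$ gives $d^{-\lambda}e^{\lambda I(a_0)}\le Q^{-11}$. Therefore
$$d^{-\lambda}e^{\lambda I(a_i)}\le CQ^{-11}\,2^{-i/\sqrt{\beta_0}}\qquad(0\le i\le N).$$

We insert this in Lemma IV.1 and distinguish two cases.

- If $q>\sqrt{\log d}$, then $L+1\le3Q^8$. We use the first bound of (6) for every $j$.
- If $q\le\sqrt{\log d}$, we use the first bound for $j=0$ and the second for $j\ge1$. The latter terms contribute at most $d^{1-\lambda}\exp(C\log^{1/4}d)$. Here $\lambda=\sqrt\beta$, so $d^{\lambda-\beta}\ge\exp(c\log^{3/4}d)$. By (5), their contribution is at most $a_0d/Q^2$.

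In both cases $L(1+\log d)\le a_0d/Q^2$ by (5). Hence
$$R(a_i)\le\frac{Cd}{Q^2}\Big(2^{-i/\sqrt{\beta_0}}+a_0\Big).\tag{7}$$

**Step 3: Transport across the levels.** The flow in (F2) commutes with row permutations. In time $t$ it sends $\bar\nu_a$ to $\bar\nu_{a'}$, where $1-a'=e^{-2t}(1-a)$. For $a\le1/4$, passing from $a$ to $2a$ takes time $\frac12\log\frac{1-a}{1-2a}\le a$.

Apply the second bound of (F2) between consecutive levels, and Talagrand's inequality at the last level. By (7),
$$W_2(\bar\nu_{a_0},\gamma)\le3\sum_{i=0}^N\sqrt{a_iR(a_i)}\le\frac{C\sqrt{a_0d}}Q\sum_{i=0}^N\Big(2^{\,i(1-1/\sqrt{\beta_0})/2}+\sqrt{a_i}\Big).$$
Both sums are bounded, because $\beta_0<1$ and $a_N<1$. ∎

### S6. Proofs of Theorem IV.3 and Corollary IV.4

*Upper bound.* Choose $\kappa\in(r,1)$ with $D:=D(r\|\kappa)=2\log d/q$. We have
$$\log\frac{\kappa(1-r)}{r(1-\kappa)}\le C\big(D+\sqrt D\big),$$
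because the ratio of the two sides is continuous and bounded at both ends of $(r,1)$. The last term in the exponent of Lemma III.1 is therefore $O(\log d+\sqrt{q\log d})=o(d)$. Since $\log d!=d\log d-d+o(d)$, we have $\kappa^*<\kappa$ with probability at least $1-e^{-d/2}$.

*Lower bound.* The function $\phi(X)=\min_\Pi\|P\Pi X\|_F$ is 1-Lipschitz and invariant under row permutations. By Proposition IV.2,
$$\mathbb E\phi(X)\le\mathbb E\|PY\|_F+W_2(\bar\nu_{a_0},\gamma)\le\sqrt{q\operatorname{tr}(PT_{a_0})}+C\sqrt{a_0d}.$$
We have $L^2/(a_0d)\le Cq^{-1/2}$. For $q\le\log d$ this follows from (5). For larger $q$, it follows from $a_0\ge c$ and $q\le d$.

Now apply (4), and apply concentration at deviation $\sqrt{a_0d}$. With the stated probability,
$$\phi(X)\le\sqrt{(1-r)a_0dq}\,\big(1+Cq^{-1/2}\big),\qquad\|X\|_F\ge\sqrt{dq}-\sqrt d.$$
Since $q\ge3$, this gives
$$a^*:=\frac{1-\kappa^*}{1-r}\le a_0\big(1+Cq^{-1/2}\big).\tag{8}$$

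Extend $J_r$ by zero on $[1,\infty)$. By (1) and (8),
$$J_r(a^*)\ge J_r(a_0)-Cq^{-1/2}\,\omega_r(a_0).$$
By (2), $\omega_r(a_0)\le C\min\{1,\sqrt{J_u(a_0)}\}\le C\sqrt{Q/q}$. Also by (2), $\frac q2J_r(a_0)\ge I(a_0)-C$. Therefore
$$\frac q2J_r(a^*)\ge\log d-C\sqrt Q\log Q>0.$$
In particular $a^*<1$. Thus $\kappa^*>r$ and $J_r(a^*)=D(r\|\kappa^*)$, as required.

*Subspace version.* Let $q\le\log^2d$, so that $Q\ge\sqrt q$. The function $\phi_{\rm op}(X)=\min_\Pi\|P\Pi X\|_{\rm op}$ is also 1-Lipschitz and invariant under row permutations. By (F3), (4), (5) and Proposition IV.2,
$$\mathbb E\phi_{\rm op}(X)\le\sqrt{\operatorname{tr}(PT_{a_0})}+C\sqrt q+C\sqrt{a_0d/q}\le\sqrt{(1-r)a_0d}\,\big(1+Cq^{-1/2}\big).$$
Apply concentration at deviation $\sqrt{a_0d/q}$. With the stated probability we also have $s_{\min}(X)\ge\sqrt d\,(1-q^{-1/2})$. Since $1-\kappa^*_{\rm sub}\le\phi_{\rm op}(X)^2/s_{\min}(X)^2$, inequality (8) holds for $\kappa^*_{\rm sub}$, and the lower bound follows as before. The upper bound follows from $\kappa^*_{\rm sub}\le\kappa^*$.

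*Corollary.* The third row is immediate. For the first two rows, use
$$D(r\|\kappa)=(1-r)\log\frac{1-r}{1-\kappa}+r\log r+o(1)\qquad(\kappa\to1),$$
and note that the theorem determines $D(r\|\kappa^*)$ to within $O(q^{-1/2}\log q)$. For the last row, use $D(r\|\kappa)\sim(\kappa-r)^2/(2r(1-r))$ as $\kappa\to r$. ∎

### S7. Proofs of Propositions V.1 and V.2

*Proposition V.1.* The interior outputs of $\Phi$ are $\sum_{j=0}^mh_jx_{t-j}$ for $m<t\le d$, with $m$ fixed and $h_0\ne0$. Given the earlier inputs, each is Gaussian with variance $h_0^2$. Put $\tau=e^2d^{2/q}/h_0^2$. Successive conditioning gives
$$\mathbb E\,e^{-\tau\|\Phi\Pi X\|_F^2/2}\le(1+\tau h_0^2)^{-(d-m)q/2}\le(e^qd)^{-(d-m)}.$$
By Markov's inequality and $d!\le d^d$, the probability that some layout has $\|\Phi\Pi X\|_F^2\le dq/\tau$ is at most $e^{-dq/2+mq}d^m$, which tends to zero. Finally, $\|X\|_F^2\le2dq$ with probability tending to one. ∎

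*Proposition V.2.* Scale the longest row to length one, so that $\|X\|_F^2\ge d/B^2$. Put $\epsilon=3d^{-1/(q+2)}$. If $\epsilon>1$, the bound is trivial.

Otherwise, cover the unit ball by at most $(3/\epsilon)^q=d^{q/(q+2)}$ balls of radius $\epsilon$, and list the rows ball by ball. Steps within a ball have length at most $2\epsilon$, and the other steps have length at most 2. The squared cyclic steps thus sum to at most $40\,d^{1-2/(q+2)}$. By Parseval's identity, $\|P\Pi X\|_F^2$ is at most this sum divided by $4\sin^2(\pi b/d)\ge c$. This proves the bound, and hence the "if" statement.

Conversely, suppose $q/\log d$ stays bounded away from zero along a subsequence. Rescale every row of a Gaussian $X$ to length $\sqrt q$, which makes the matrix admissible for every $B\ge1$. The expected squared Frobenius change is at most $2d=o(dq)$, so $\kappa^*$ changes by $o(1)$ in probability. By the upper bound in Theorem IV.3, it stays bounded away from one. ∎
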